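# Uniform Approximation and the Rank of a Neuron

Claude

*Autonomous unpublished manuscript*

Let a semialgebraic family of threshold units be given on a bounded open semialgebraic set in $\mathbf R^d$. Let $r-1\ge0$ be the dimension of the set of normals to the decision boundaries through a point, maximized up to null sets of points. It is shown that every function in the closed absolutely convex hull of the family can be approximated in $L_\infty$ by $n$ units with error $O(n^{-1/2-1/(4r-2)+\eta})$, for every $\eta>0$. The exponent involves neither $d$ nor the number of parameters, and it cannot be raised above $1/2+1/(2r)$. It also follows that the discrepancy of every semialgebraic family, on points in general position, is either polylogarithmic or at least of order $N^{1/4}$. For the units $P_+^k$, with $P$ in a bounded semialgebraic set of square-free polynomials, the exact uniform exponent $1/2+(2k+1)/(2r)$ is obtained when $r\le 2k+1$. For larger $r$ a gap remains.

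## 1

Let $D\subset\mathbf R^d$ be a bounded open semialgebraic set, and let $\mathscr A=\{\phi_\theta:\theta\in\Theta\}$ be a family of functions on $D$, called *units*. Let $V$ be the closure of $\operatorname{conv}(\mathscr A\cup(-\mathscr A))$ in $L_\infty(D)$, with respect to Lebesgue measure. Following Makovoz [10], we put
$$\rho_n:=\sup_{f\in V}\ \inf_{a_i,\theta_i}\Big\|f-\sum_{i=1}^n a_i\phi_{\theta_i}\Big\|_\infty ,$$
and write $\rho_n^*$ for the same quantity under the restriction $\sum|a_i|\le1$. We consider two kinds of units, labelled by an integer $k$.

* For $k=0$, $\phi_\theta$ is the indicator of the fibre $A_\theta$ of an arbitrary semialgebraic set $A\subset D\times\Theta$. This covers the thresholded output of any fixed circuit of arithmetic operations, comparisons, ReLU gates and max-pooling.
* For $k\ge1$, $\Theta$ is a bounded semialgebraic set of coefficient vectors of polynomials $P_\theta$ of degree $\le\ell$, and $\phi_\theta=(P_\theta)_+^k$. Here $A_\theta:=\{x\in D:P_\theta(x)>0\}$.

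For half-spaces, Barron [3] obtained the uniform rate $n^{-1/2}$. Makovoz [10] raised the exponent in $L_q$, $q<\infty$, by grouping close units before sampling them, and later [11] reached the exponent $1/2+1/(2d)$ in $L_\infty$. For linear $P_\theta$ the uniform rate $n^{-1/2-(2k+1)/(2d)}$ is now known [9, 19], and its exponent is best possible [20].

For other units, the known gains over $1/2$ are inversely proportional to a dimension. In [10, 16, 20] this is the dimension $p$ of the parameter set. For threshold units, the discrepancy theorems of [12, 15] give the uniform exponent $1/2+1/(2\min(d,p))$. The recent improvement [1] concerns incidences with algebraic sets, which are null sets in our setting.

We show that the size of the gain is decided by another number, which can be much smaller than $d$ and $p$. Let $Z_\theta$ be the set of $x\in D$ near which $\partial A_\theta$ is a $C^1$ hypersurface with $A_\theta$ containing exactly one of its two sides. Let $\xi(x,\theta)$ be the inner unit normal there. The *rank* of the family is
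$$r:=1+\operatorname*{ess\,sup}_{x\in D}\ \dim\{\xi(x,\theta):\ \theta\in\Theta,\ x\in Z_\theta\},\qquad \dim\emptyset:=-1 .$$
If $r=0$, there are only finitely many sets $A_\theta$ up to null sets. Unless the contrary is stated, we assume $r\ge1$. Put
$$\alpha:=\frac12+\frac{2k+1}{2r},\qquad \beta:=\frac12+\frac{4k+1}{4r-2}.$$
We prove that for every $\eta>0$ and $n\ge2$,
$$c\,(n\log n)^{-\alpha}\le\rho_n\le\rho_n^*\le C\,n^{-\min(\alpha,\beta)+\eta}. \tag{1}$$
For $k\ge1$, the lower estimate assumes that the $P_\theta$ are square-free. The constants depend on the family, and $C$ also on $\eta$.

The exponents in (1) agree exactly when $r\le2k+1$. For larger $r$ we do not find the exponent in general, but (1) determines the gain over $1/2$ to within a factor of 2. The upper estimate needs no smoothness of the boundaries and no constant-rank condition.

For $k=0$ we also estimate the discrepancy of points in general position,
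$$\operatorname{disc}(N):=\operatorname*{ess\,sup}_{(x_1,\dots,x_N)\in D^N}\ \min_{\epsilon_i=\pm1}\ \sup_{\theta}\Big|\sum_i\epsilon_i\phi_\theta(x_i)\Big| .$$
The classical examples fall into two groups: boxes have polylogarithmic discrepancy, while half-planes and discs have a power of $N$ (see [2, 13]). We prove that this division holds for all semialgebraic families, and that the rank decides it.

The method groups pairs (input, unit), where [10] groups units. Each input and each unit is represented by a set of dimension at most $r-1$ in a space of dimension at most $2r-1$. The two sets meet when the input lies on the boundary of the unit. We then partition this space by polynomials. A lifting of this kind was used for tangencies of plane curves in [6], and our thin boxes are modelled on Wolff's tangency rectangles [23]. The use of the factorization norm comes from [14], and the reduction of terms by partial colouring follows [11, 19].

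We now list the tools. The *complexity* of a semialgebraic set or map bounds the ambient dimension and the number and degrees of the polynomials describing it. *Nash* means analytic and semialgebraic. Cell decomposition, semialgebraic choice and passage to connected components all preserve bounds on complexity [4]. In a connected set of bounded complexity, any two points are joined by a path of bounded complexity. If such a path lies in a cube of side $\delta$, its length is $O(\delta)$. A set of bounded complexity and dimension $\le e$ lies in a variety of bounded complexity and complex dimension $\le e$.

We need three further results.

**(A)** [21, Theorem A.2] A set of bounded complexity and dimension $\le e$, with the zeros of a polynomial of degree $\le R$ removed, has $O(R^e)$ components.

**(B)** [7] Given $N$ sets of bounded complexity and dimension $\le e<h$ in $\mathbf R^h$, and $R\ge1$, there is a polynomial $q\ne0$ of degree $\le R$ such that each component of $\{q\ne0\}$ meets $O(R^{e-h}N)$ of the sets.

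**(C)** [18, 22] A list of $w$ polynomials of degree $\le R$ in $h$ variables has at most $(CRw)^h$ sign vectors.

The sources state (A) and (B) for varieties. To get (A), split the set into basic pieces and multiply the polynomial by those in the strict inequalities. To get (B), enclose the sets in varieties, made distinct and $e$-dimensional by adding planes.

For a matrix $\Phi$, let $\gamma_2(\Phi)$ be the least $\gamma$ such that $\Phi_{ij}=(u_i,v_j)$ with Euclidean vectors $|u_i|\le\gamma$, $|v_j|\le1$. This is a norm, invariant under transposition. Suppose $|\Phi_{ij}|\le1$. Then $\gamma_2(\Phi)\le\operatorname{rank}\Phi$ by Cramer's rule, and $\gamma_2(\Phi)\le\sqrt w$ if each row has at most $w$ non-zero entries. Finally, if each row and each column is non-zero in at most $w$ of the matrices $\Phi_v$, then concatenating factorizations gives
$$\gamma_2\Big(\sum_v\Phi_v\Big)\le w\max_v\gamma_2(\Phi_v). \tag{2}$$

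In 2 we construct the auxiliary space, and in 3 we use it to factorize the matrix of values of the units. The upper estimates and some examples are in 4. The lower estimates are in 5.

## 2

Write $Z:=\{(x,\theta):x\in Z_\theta\}$. This set is semialgebraic. We shall use the following observation:
$$G\subset D\text{ open and connected},\ \ \dim(G\cap Z_\theta)\le d-2\ \Longrightarrow\ 1_{A_\theta}\text{ is a.e. constant on }G. \tag{3}$$
Indeed, remove from $G$ the closure of $G\cap Z_\theta$ and the non-smooth part of $\partial A_\theta$. What is left is connected, and $1_{A_\theta}$ is a.e. constant near each of its points.

Let $T\subset\Theta$ be identified by a Nash chart with an open subset of $\mathbf R^p$. Let $S\subset Z$ be a Nash hypersurface of $D\times T$, given locally by $g=0$ with $g_x\ne0$ and $g_\theta\ne0$. Consider the form
$$b(\dot x,\dot\theta):=\dot x^{\mathsf T}g_{x\theta}\,\dot\theta,\qquad \dot x\perp g_x,\quad \dot\theta\perp g_\theta .$$
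Its rank does not depend on the choice of $g$. (Its non-degeneracy is the rotational curvature condition of [17].) We call $S$ a *sheet of rank $s$* if $b$ has rank $s-1$ everywhere on $S$.

**LEMMA 1.** *The set $\Theta$ splits into finitely many sets $T$, each identified with an open subset of some $\mathbf R^p$, $p\ge0$, with the following properties.*

(a) *The boundary $\Gamma$ of $A\cap(D\times T)$ in $D\times T$ has fibres $\Gamma_\theta$ of dimension $<d$.*

(b) *There are a semialgebraic $Y\subset D$ with $\dim Y<d$ and finitely many sheets $S$ such that $\dim\big(Z_\theta\setminus(Y\cup\bigcup S_\theta)\big)\le d-2$ for all $\theta\in T$. The largest rank of a sheet, over all $T$, is $r$.*

(c) *Each sheet $S$ of rank $s$ has a Nash submersion $\mu$ onto a bounded open set $M\subset\mathbf R^{2s-1}$. There is a hyperplane field $\mathcal H$ on $M$ with $\ker(\xi\cdot dx)=(d\mu)^{-1}\mathcal H$. The fibres of $\mu$ project to sets of dimension $d-s$ in $D$. The sets*
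$$L^x:=\mu\big(S\cap(\{x\}\times T)\big),\qquad L_\theta:=\mu\big(S\cap(D\times\{\theta\})\big)$$
*have dimension $\le s-1$, and semialgebraic paths in them are piecewise tangent to $\mathcal H$.*

(d) *If $\mu(x,\theta)=\mu(x',\theta')$ and a polynomial $P$ vanishes on $Z_\theta$, then $P(x')=0$ and $\nabla P(x')$ is a multiple of $\xi(x',\theta')$.*

*Proof.* Start with a decomposition of $\Theta$ into Nash cells $T$. If $p=0$, take $Y=Z_\theta$. For $p\ge1$ we allow ourselves to discard subsets of $D\times T$ of dimension $\le d+p-2$. Their fibres have dimension $\le d-2$, and (a) holds, for all $\theta$ outside a set of dimension $<p$. At the end we remove the closure of this set from $T$ and treat it by induction on the dimension. Properties (c) and (d) survive the restriction.

Up to a discarded set, $Z\cap(D\times T)$ is a finite union of Nash hypersurfaces on which each of $g_x,g_\theta$ vanishes everywhere or nowhere. The case $g_x\equiv0$ is impossible, since $\dim Z_\theta<d$. If $g_\theta\equiv0$, the hypersurface projects to a set of dimension $d-1$ in $D$, which we add to $Y$. The other hypersurfaces can be split into sheets.

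Fix a sheet $S$ of rank $s$, and consider the maps
$$\pi_1=(x,\xi),\qquad \pi_2=(\theta,\mathbf Rg_\theta).$$
Locally $\xi\cdot dx$ is a non-zero multiple of $g_x\,dx=-g_\theta\,d\theta$. Its kernel is $g_x^\perp\times g_\theta^\perp$. On this kernel $d(g_x\,dx)$ is, up to sign, the antisymmetrization of $b$. The radical of the latter is $K=K_1\oplus K_2$, where $K_1$ is the right kernel of $b$ and $K_2$ is its left kernel. Differentiation gives
$$K_1=\ker d\pi_1,\quad \dim K_1=p-s;\qquad K_2=\ker d\pi_2,\quad \dim K_2=d-s .$$

Thus $K$ is the Cauchy characteristic distribution of $\xi\cdot dx$, and it has constant dimension $e=d+p-2s$. By Cartan's theorem [5, Ch. II], $K$ is integrable, and $\ker(\xi\cdot dx)$ is invariant under flows tangent to $K$.

By the constant rank theorem, for small $\varepsilon$ the set
$$\{z'':\ \exists z'\ \ \pi_2(z')=\pi_2(z),\ \ \pi_1(z')=\pi_1(z''),\ \ |z'-z|<\varepsilon,\ \ |z''-z|<\varepsilon\} \tag{4}$$
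is a neighbourhood of $z$ in its leaf. The sets (4) have bounded complexity. Hence there is a fixed $h$ such that each leaf germ lies in a variety of dimension $\le e$ defined by polynomials of degree $\le h$.

Let $I(z)$ be the space of polynomials of degree $\le h$ that vanish on the leaf germ at $z$, represented by its orthogonal projector. By (4), $I$ is a bounded semialgebraic map. It is constant on leaves, because they are analytic. Each fibre of $I$ lies in the common zero set of the corresponding space, and so has dimension $\le e$.

Discard the points where $I$ is not Nash. Decompose the graph $\{(I(z),z)\}$ into Nash cells, and keep those of full dimension as the new sheets. On each of them $I$ is a submersion onto a cell, with connected fibres. The kernel of $dI$ contains $K$ and has dimension $\le e$, so it equals $K$. The image cell therefore has dimension $2s-1$, and a coordinate projection identifies it with a bounded open set $M$. This defines $\mu$.

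Since the fibres are connected, $\ker(\xi\cdot dx)$ descends to a field $\mathcal H$. On $S\cap(D\times\{\theta\})$ the map $\mu$ has rank $(d-1)-(d-s)=s-1$, and the form $\xi\cdot dx$ vanishes. The same is true on $S\cap(\{x\}\times T)$. Paths in $L^x$ and $L_\theta$ can be lifted piecewise by semialgebraic choice. This proves (c).

For (d), let $z=(x,\theta)$, and let $z''=(x',\theta')$ be a nearby point of its leaf. By (4), $(x',\theta)\in S$ and $\xi(x',\theta)=\xi(x',\theta')$. This gives both conclusions for $z''$ near $z$. They are analytic conditions on $z''$, so they hold on the whole fibre.

It remains to identify the largest rank $s^*$. On a sheet, $\pi_1$ has rank $d+s-1$ and the projection to $D$ is a submersion. Hence $s\le r$. Conversely, let $x\in Z_\theta$ lie outside the closures of the sets $Y$. The normal is continuous along $Z_\theta$, so $(x,\xi(x,\theta))$ lies in the closure of $\bigcup\pi_1(S)$. This closure has dimension $\le d+s^*-1$, and therefore $r\le s^*$. ∎

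## 3

Fix one of the sets $T$ of Lemma 1, with $p\ge1$. To treat all $k$ together, for $k=0$ we put $\ell=0$, $P_\theta=0$ and $0^0=1$. Then always $\phi_\theta=P_\theta^k\,1_{A_\theta}$.

The next lemma is one step of a recursion. It is essential that $C_1$ does not depend on $R$. The constants $C_R$ may depend on $R$. Neither depends on the basis, on $\omega$, or on the finite sets.

**LEMMA 2.** *Let $Q_1,\dots,Q_l$ be a basis of the polynomials of degree $\le\ell$, and let $U:=\{x\in D:\max_a|Q_a(x)|<2\}$. Let $X'\subset U$ and $\Theta'\subset T$ be finite. Suppose that for $\theta\in\Theta'$ the coefficients of $P_\theta$ in this basis are at most $\omega$ in modulus. Then for every integer $R\ge2$ there are at most $C_1R^{2r}$ pairs $(X_B,\Theta_B)$, with $X_B\subset U$ of complexity $\le C_R$ and $\Theta_B\subset\Theta'$, such that:*

(i) *each $x$ lies in at most $C_1R^{r-1}$ sets $X_B$, and each $\theta$ in at most $C_1R^{r-1}$ sets $\Theta_B$;*

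(ii) *for all $x$ and $\theta$,*
$$\sum_{B:\,x\in X_B}|\Theta_B|\le C_1|\Theta'|/R,\qquad \sum_{B:\,\theta\in\Theta_B}|X'\cap X_B|\le C_1|X'|/R;$$

(iii) *$|P_\theta|\le C_1R^{-2}\omega$ on $X_B$ whenever $\theta\in\Theta_B$;*

(iv) *for all $\theta\in\Theta'$ outside an algebraic hypersurface of degree $\le C_R$, the set $Y$ and the $X_B$ with $\theta\in\Theta_B$ cover $Z_\theta\cap U$ up to a set of dimension $\le d-2$.*

*Proof.* It suffices to treat one sheet $S$, of rank $s\le r$. Restrict it to $U\times T$, and redefine $M$, $L^x$ and $L_\theta$ accordingly. Write $x(z)$ for the first component of $z\in S$, and $Q=(Q_1,\dots,Q_l)$.

*Coordinates.* For $u\in M$, the vectors $Q(x(z))$, $z\in\mu^{-1}(u)$, form a bounded set. Choose among them a basis of their span whose volume is at least half the supremum. This gives points $z_1(u),\dots,z_l(u)\in\mu^{-1}(u)$, possibly repeated, such that every polynomial $P$ of degree $\le\ell$ satisfies
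$$|P(x(z))|\le2\sum_i|P(x(z_i(u)))|,\qquad z\in\mu^{-1}(u). \tag{5}$$
The choice can be made semialgebraic. Put
$$F(u):=\big(u,\ Q(x(z_1(u))),\dots,Q(x(z_l(u)))\big).$$
Let $\Pi(u)$ be the orthogonal projector onto the range of $dF$. Let $\nu(u)$ be a unit vector in this range orthogonal to $dF(\mathcal H_u)$. After a closed set of lower dimension is deleted from $M$, all these maps are defined and Nash. The map $F^*:=(F,\Pi,\nu)$ is bounded and has bounded complexity.

*Patches.* Cut the target space of $F^*$ into open cubes of side $1/R$ by $O(R)$ hyperplanes. Shift the grid so that the preimage of these walls has dimension $<2s-1$. A *patch* is a component $\Delta$ of the preimage of a cube. Patches have bounded complexity.

In each patch fix a point $u_\Delta$, and put $t(u):=\nu(u_\Delta)\cdot F(u)$. This function varies by $O(1/R)$ on $\Delta$. We make two observations.

First, let $L$ be one of the sets $L^x,L_\theta$. Along a path in $L\cap\Delta$ we have $\nu\cdot dF=0$, so $|dt|\le CR^{-1}|dF|$. Two points of a component of $L\cap\Delta$ are joined in it by a path whose $F$-image has length $O(1/R)$. Hence
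$$t\text{ varies by }O(R^{-2})\text{ on each component of }L\cap\Delta. \tag{6}$$

Second, let a vector $w$ be orthogonal to $dF(\mathcal H_{u'})$ for some $u'\in\Delta$. Then $\Pi(u')w=c\,\nu(u')$ with $|c|\le|w|$. Consequently $\Pi(u)w=c\,\nu(u_\Delta)+O(|w|/R)$ throughout $\Delta$, and
$$|w\cdot dF-c\,dt|\le C|w|R^{-1}|dF|.$$
Integrating along a path in $\Delta$, we get
$$|w\cdot(F(u)-F(u'))|\le|w|\big(|t(u)-t(u')|+CR^{-2}\big),\qquad u\in\Delta. \tag{7}$$

*Boxes.* Apply (B) in $\mathbf R^{2s-1}$ to the sets $L^x$, $x\in X'$, and separately to the sets $L_\theta$, $\theta\in\Theta'$. Let $q$ be the product of the two polynomials. Take the components of the sets $\Delta\cap\{q\ne0\}$, and cut each by the conditions
$$iR^{-2}\le t<(i+1)R^{-2},\qquad i\in\mathbf Z .$$
The non-empty pieces are the *boxes* $B$. Define
$$X_B:=\{x\in U:L^x\cap B\ne\emptyset\},\qquad \Theta_B:=\{\theta\in\Theta':L_\theta\cap B\ne\emptyset\}.$$

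Apply (A) on the graph of $F^*$ to the product of $q$ and the equations of the walls, which has degree $O(R)$. It shows that the walls and the zeros of $q$ cut $M$ into $O(R^{2s-1})$ components. Hence there are $O(R^{2s})$ boxes.

In the same way each $L^x$ or $L_\theta$ is cut into $O(R^{s-1})$ components. By (6), each of these meets $O(1)$ boxes. This proves (i). By (B), we have $|\Theta_B|\le CR^{-s}|\Theta'|$ and $|X'\cap X_B|\le CR^{-s}|X'|$. Multiplying by $O(R^{s-1})$ gives (ii).

For (iii), let $u'\in L_\theta\cap B$. We can write $P_\theta(x(z_i(u)))=w\cdot F(u)$ with $|w|\le C\omega$. The polynomial $P_\theta$ vanishes on $Z_\theta$. By Lemma 1(d), it vanishes at $x(z_i(u'))$, and its gradient there is a multiple of $\xi(z_i(u'))$. Since $z_i$ is a section of $\mu$, its differential maps $\mathcal H$ into $\ker(\xi\cdot dx)$. Therefore $w\cdot F(u')=0$ and $w\perp dF(\mathcal H_{u'})$. Now (7) and (5) give (iii).

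Finally, the part of $M$ not covered by boxes has dimension $<2s-1$ and complexity $\le C_R$. Its preimage in $S$ has dimension $\le d+p-2$. The fibres of this preimage have dimension $\le d-2$ for all $\theta$ outside a set of dimension $<p$ and complexity $\le C_R$. Together with Lemma 1(b), this proves (iv). ∎

**THEOREM 1.** *Let $\eta>0$. For all $N,N'$, and almost every choice of $x_1,\dots,x_{N'}\in D$ and $\theta_1,\dots,\theta_N\in T$, the matrix $\Phi=(\phi_{\theta_j}(x_i))$ can be written as $\Phi_0+\Phi_1$, where*
$$\operatorname{rank}\Phi_0\le N/100,\qquad \gamma_2(\Phi_1)\le CN^{1-\min(\alpha,\beta)+\eta}. \tag{8}$$
*If $k=0$, then*
$$\gamma_2(\Phi)\le C\min(N,N')^{1/2-1/(4r-2)+\eta}. \tag{9}$$
*If $k=0$ and $r\le1$, then $\gamma_2(\Phi)\le C(\log2N')^C$.*

*Proof.* For almost every choice, no pair $(x_i,\theta_j)$ lies on $\Gamma$. Moreover, for every $h$, no hypersurface of degree $\le h$ contains $\binom{d+h}{d}$ of the inputs or $\binom{p+h}{p}$ of the parameters. Fix such a choice, a large constant $R$, and a depth $J$.

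*The tree.* Each node carries data as in Lemma 2. At the root we take all inputs and parameters, and an Auerbach basis for the norm $\sup_D|\cdot|$. Thus $U=D$ and $\omega\le C$.

The children of a node of depth $<J$ correspond to those boxes for which $X_B$ has interior points. Such a child receives $X'\cap X_B$, $\Theta_B$, and an Auerbach basis for $\sup_{X_B}|\cdot|$. Its set $U$ contains $X_B$, and by (iii) its coefficient bound is $C_1R^{-2}\omega$. Each $U$ is defined by its own basis alone, so the complexity does not grow with the depth.

At a node, call a parameter *exceptional* if it lies on the hypersurface of (iv). Call an input exceptional if it is a zero of one of the non-zero polynomials describing $D$, $U$, $Y$ and the $X_B$. There are at most $C_R$ exceptional inputs and parameters. The complement of the zeros of these polynomials has at most $C_R$ components $G$.

Send each pair $(x,\theta)$ down from the root. If neither member is exceptional and the pair lies in some $X_B\times\Theta_B$, it moves to the first such child. Otherwise it stops. All remaining pairs stop at depth $J$. Let $\Phi_v$ agree with $\Phi$ on the pairs that stop at the node $v$, and vanish elsewhere. Then $\Phi=\sum_v\Phi_v$.

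*One node.* We claim that a node $v$ of depth $j<J$ satisfies
$$\operatorname{rank}\Phi_v\le C_R(j+1)^d. \tag{10}$$
The exceptional rows and columns contribute at most $C_R$. Classify the other inputs by their component $G$, and by the signs of the polynomials just mentioned at $v$ and at all its ancestors. By (C) there are at most $C_R(j+1)^d$ classes.

For a fixed $\theta$, either all inputs of a class stop at $v$ or none does. Suppose they do, and $\theta$ is not exceptional. Then $G$ lies in $U$, and is disjoint from $Y$ and from all $X_B$ with $\theta\in\Theta_B$. By (iv) and (3), $1_{A_\theta}$ is a.e. constant on $G$. Our pairs avoid $\Gamma$, so it takes this constant value at the inputs in $G$. On each class, therefore, each of these columns is the restriction of a polynomial of degree $\le k\ell$. This proves (10).

*Summation.* Let $\Phi^{(j)}$ be the sum of the $\Phi_v$ of depth $j$. There are at most $(C_1R^{2r})^j$ nodes of this depth. By (i), each row and each column occurs in at most $(C_1R^{r-1})^j$ of them. The entries of $\Phi^{(j)}$ are at most $C(C_1R^{-2})^{kj}$ in modulus. By (ii), each row of $\Phi^{(J)}$ has at most $(C_1/R)^JN$ non-zero entries, and each column at most $(C_1/R)^JN'$.

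Let $0<\varepsilon<1$, and choose $R$ so that $C_1^{k+1}\le R^{\varepsilon/2}$. From (2) and (10) we get, for $j<J$,
$$\operatorname{rank}\Phi^{(j)}\le CR^{(2r+\varepsilon)j},\qquad \gamma_2(\Phi^{(j)})\le CR^{(r-1-2k+\varepsilon)j}. \tag{11}$$
For the last level,
$$\gamma_2(\Phi^{(J)})\le C\min(N,N')^{1/2}R^{(-1/2-2k+\varepsilon)J}. \tag{12}$$

Let $J$ be the least integer with $R^J\ge N^{1/(2r-1)}$. Note that
$$1-\beta=\frac{r-1-2k}{2r-1},\qquad 1-\alpha=\frac{r-1-2k}{2r}.$$
The right side of (12) is at most $CN^{1-\beta+\varepsilon}$.

If $r\ge2k+1$, the sum of the norms in (11) obeys the same bound, and we take $\Phi_0=0$. Using $\min(N,N')$ in the choice of $J$ gives (9).

If $r\le2k$, let $\Phi_0$ be the sum of the levels $j<j_0$, where $j_0\le J$ is as large as (11) permits with total rank $\le N/100$. Then $R^{j_0}\ge cN^{1/(2r+\varepsilon)}$. The remaining bounds in (11) decrease geometrically, and their sum is at most $CN^{(r-1-2k+\varepsilon)/(2r+\varepsilon)}$. For small $\varepsilon$ this gives (8).

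*The case $k=0$, $r\le1$.* Now all the sets $L^x$ and $L_\theta$ have $O(1)$ points. Outside a set of lower dimension containing $Y$, the domain splits into finitely many open cells. On each cell, the points of the sets $L^x$, for all sheets, are the values of continuous semialgebraic functions $f_1,\dots,f_e$. It suffices to treat one cell. By Lemma 1(c), for almost every choice of the data no value $f_a(x_i)$ lies in the corresponding set $L_{\theta_j}$.

For each $a$, order the values of $f_a$ at the inputs and form their dyadic blocks. Enclose the convex hull of each block in a slightly larger open interval. The enlargement is to add no further values and no further points of the sets $L_{\theta_j}$. Consider all components $G$ of the sets
$$\{x\text{ in the cell}:\ f_a(x)\in I_a,\ a=1,\dots,e\},$$
where each $I_a$ is one of these intervals. Each such set has $O(1)$ components, and each input lies in $O((\log2N')^e)$ sets $G$.

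For a given $\theta_j$, the values of $f_a$ split into $O(\log2N')$ blocks whose intervals avoid $L_{\theta_j}$. The sets $G$ formed from these intervals avoid $Y$ and all $S_{\theta_j}$, so (3) applies to them. Hence each column of $\Phi$ is a sum of $O((\log2N')^e)$ indicator vectors of sets $G$. This is a factorization with $\gamma_2(\Phi)\le C(\log2N')^e$. ∎

For $p=0$ all columns coincide, and the theorem is trivial.

## 4

To pass from matrices to approximants, we use the partial colouring theorem of Lovett and Meka [8]. Let $v_i\in\mathbf R^N$ and $\lambda_i\ge0$ satisfy $\sum_i\exp(-\lambda_i^2/16)\le N/16$, and let $t^0\in[-1,1]^N$. Then there is a $t\in[-1,1]^N$, with at least half its coordinates equal to $\pm1$, such that $|(t-t^0,v_i)|\le\lambda_i|v_i|$ for all $i$. (In [8] the coordinates are arbitrarily close to $\pm1$. Equality follows by compactness.)

**LEMMA 3.** *Let $\Phi=\Phi_0+\Phi_1$ be an $N'\times N$ matrix with $N\ge100$, $\operatorname{rank}\Phi_0\le N/100$ and $\gamma_2(\Phi_1)\le\gamma$. Let $t^0\in[-1,1]^N$ and $a\in\mathbf R^N$. Then there is a $t\in[-1,1]^N$, with at least half its coordinates equal to $\pm1$, such that*
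$$(a,t-t^0)=0,\qquad \|\Phi(t-t^0)\|_\infty\le C\gamma\sqrt{\log2N'} .$$

*Proof.* Write $\Phi_1=W_1W_2$, where the rows of $W_1$ have length $\le\gamma$ and the columns of $W_2$ have length $\le1$. At most $N/100$ singular values of $W_2$ exceed 10. Let $E$ be the orthogonal complement of the corresponding right singular vectors. The rows of $\Phi_1$, projected onto $E$, have length $\le10\gamma$.

Apply the theorem to these projections with $\lambda_i=4\sqrt{\log2N'}$. Add, with $\lambda_i=0$, the vector $a$, a basis of $E^\perp$, and a basis of the row space of $\Phi_0$. The sum in the hypothesis is at most $N/50+2\le N/16$. ∎

**THEOREM 2.** *For units of either kind and every $\eta>0$,*
$$\rho_n^*\le Cn^{-\min(\alpha,\beta)+\eta}.$$
*If $k=0$ and $r\le1$, then $\rho_n^*\le Cn^{-1}(\log2n)^C$.*

*Proof.* It suffices to approximate finite sums. Split such a sum according to the signs of the coefficients and the sets $T$. This leaves a bounded number of sums of the form
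$$f=\sum_{j=1}^Nc_j\phi_{\theta_j},\qquad c_j>0,\quad \sum c_j\le1,\quad \theta_j\in T .$$
Let $N\ge200$. We shall reduce the number of terms to at most $0.9N$ without changing $\sum c_j$.

Consider the $[N/2]$ smallest coefficients, each of which is at most $2/N$. We choose inputs for the corresponding units as follows.

For $k=0$, these units divide $D$ into $O(N^d)$ atoms of positive measure. By Lemma 1(a), each atom contains an input outside all $\Gamma_{\theta_j}$. The resulting matrix is unchanged by small perturbations of the inputs and parameters, so the conclusion of Theorem 1 holds for it.

For $k\ge1$, take an $N^{-\alpha-2}$-net of $D$, of polynomial size, and perturb the inputs and parameters so that Theorem 1 applies. The units are uniformly Lipschitz in $x$ and continuous in $\theta$. Thus the net and a sufficiently small perturbation introduce an error $O(N^{-\alpha-2})$.

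In both cases, multiply the columns by $c_j$ and apply Lemma 3 with $t^0=0$ and $a=(c_j)$. We obtain
$$\sum c_jt_j=0,\qquad \Big\|\sum c_jt_j\phi_{\theta_j}\Big\|_\infty\le CN^{-\min(\alpha,\beta)+\eta}.$$
After changing the sign of $t$ if necessary, at least a quarter of the $t_j$ equal $-1$. Replacing the selected $c_j$ by $c_j(1+t_j)$ gives the required reduction.

Repeat this step until the number of terms falls below a suitable fixed fraction of $n$. For small $\eta$ the errors are dominated by a geometric progression, and their sum has the stated order. The last assertion follows in the same way from the last assertion of Theorem 1. ∎

**THEOREM 3.** *For every semialgebraic family of threshold units and every $\eta>0$,*
$$\operatorname{disc}(N)\le CN^{1/2-1/(4r-2)+\eta}.$$
*If $r\le1$, then $\operatorname{disc}(N)\le C(\log2N)^C$.*

*Proof.* Each $\Gamma_\theta$ lies in a hypersurface of bounded degree. Hence, for almost every $N$-tuple, each $\Gamma_\theta$ contains only $O(1)$ of the points. For almost every tuple, moreover, the $\theta\in T$ for which $\Gamma_\theta$ contains none of them form an open dense set. Restricting attention to these $\theta$ changes the discrepancy by $O(1)$.

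By (C), they cut out polynomially many subsets of the points, each for an open set of parameters. By Fubini's theorem, for almost every tuple we can choose representatives to which Theorem 1 applies.

Transpose the resulting matrices and stack them over the finitely many $T$. Apply Lemma 3 with $\Phi_0=0$, starting from $t^0=0$, and repeat it on the coordinates not yet equal to $\pm1$. Deleting columns does not increase $\gamma_2$. After $O(\log2N)$ rounds fewer than 100 coordinates remain, and we round them arbitrarily. ∎

EXAMPLES. (a) Let $x$ and $\theta$ be symmetric $m\times m$ matrices, and let the unit fire when $x-\theta$ is positive definite. Here $d=p=m(m+1)/2$. The normals are the matrices $vv^{\mathsf T}$ with $|v|=1$, so $r=m$. The bounds of [12, 15] give the exponent $1/2+1/(m(m+1))$, while Theorem 2 gives $1/2+1/(4m-2)$. By Theorem 4 below, the true gain is of order $1/m$.

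(b) Let $x$ and $\theta$ be polynomials of degree $<d$ in one variable, $d\ge3$, and let the unit fire when $x(t)>\theta(t)$ on $[0,1]$. The normals are proportional to $(1,t,\dots,t^{d-1})$, so $r=2$. In every dimension, $\rho_n^*=O(n^{-2/3+\eta})$ and $\operatorname{disc}(N)=O(N^{1/3+\eta})$.

(c) Let $\phi_\theta(x)=(\det(x-\theta))_+^k$ for symmetric $m\times m$ matrices $x,\theta\in D$. Again $r=m$, and the zero sets are singular for $m\ge2$. If $m\le2k+1$, then (1) gives the exact exponent $1/2+(2k+1)/(2m)$.

## 5

Our lower estimates use the almost orthogonal strips of Makovoz [10], with vanishing moments as in [20]. Here the strips are curved.

**LEMMA 4.** *Let $g$ be analytic near $(x_0,\theta_0)$. Suppose that at this point $g=0$, $g_x\ne0$, $g_\theta\ne0$, and the form $b$ has rank $r-1$. Let $W$ and $W'$ be small neighbourhoods of $x_0$ and $\theta_0$. Then for every $m$ there are $\theta_1,\dots,\theta_m\in W'$ such that*
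$$\Big\|\sum_{i=1}^m a_i\,g(\cdot,\theta_i)_+^k\Big\|_{L_2(W)}\ge c\,m^{-(2k+1)/(2r)}|a|,\qquad a\in\mathbf R^m .$$
*For $k=0$, $g_+^k$ means the indicator of $\{g>0\}$.*

*Proof.* Let $E$ be an $r$-dimensional complement in $\mathbf R^p$ to the right kernel of $b$. For a unit vector $e\in E$, either $g_\theta e\ne0$, or $g_{x\theta}e$ is not parallel to $g_x$.

Shrink $W$ to a ball, and let $\theta,\theta'$ lie in a small ball of $\theta_0+E$. Write
$$g=g(\cdot,\theta),\qquad g'=g(\cdot,\theta'),\qquad \tau=|\theta-\theta'|\le1,\qquad h=(g-g')/\tau .$$
The derivatives of $h$ are bounded uniformly in $\theta,\theta'$. By compactness and continuity, either $|h|\ge c$ throughout $W$, or $|\nabla g'\wedge\nabla h|\ge c$ throughout $W$.

Let $\kappa=k+r+1$, and choose $\psi\in C_0^\infty(-1,1)$ with $\int_0^\infty u^k\psi^{(\kappa)}(u)\,du=1$. Fix $\zeta\in C_0^\infty(W)$ with $\zeta\ge0$ and $\zeta(x_0)>0$. For large $\lambda$ put
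$$\chi_\theta:=\zeta\,\psi^{(\kappa)}(\lambda g),\qquad \varphi_\theta:=g_+^k .$$
If $\theta$ is close enough to $\theta_0$, the coarea formula gives
$$(\chi_\theta,\varphi_\theta)\ge c\lambda^{-k-1},\qquad \|\chi_\theta\|_2^2\le C\lambda^{-1}.$$
We claim that for large $\lambda\tau$,
$$|(\chi_\theta,\varphi_{\theta'})|\le C\lambda^{-k-1}(\lambda\tau)^{-r-1},\qquad |(\chi_\theta,\chi_{\theta'})|\le C\lambda^{-1}(\lambda\tau)^{-r-1}. \tag{13}$$

Suppose first that $|h|\ge c$. On the strip $|g|\le1/\lambda$, the function $g'$ has constant sign and $|g'|>1/\lambda$. The second product in (13) is then zero. In the first, $\varphi_{\theta'}$ equals $0$ or $(g')^k$ on the strip. Integrating by parts $\kappa$ times along $\nabla g/|\nabla g|^2$ gives $O(\lambda^{-\kappa-1})$, which suffices.

In the other case there is a vector field $v$ with bounded derivatives such that $vg'=0$ and $vh=1$. Then
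$$\psi^{(\kappa)}(\lambda g)=(\lambda\tau)^{-\kappa}\,v^\kappa[\psi(\lambda g)].$$
Functions of $g'$ are constant along $v$, so integration by parts does not differentiate them. The strip has measure $O(1/\lambda)$, and $|g'|\le C\tau$ on it. This proves (13).

Take $\theta_1,\dots,\theta_m$ from a lattice of step $\Lambda/\lambda$ in $\theta_0+E$. Here $\Lambda$ is a large constant, and $\lambda=Cm^{1/r}$ with $C$ large enough for the points to fit. By (13), the off-diagonal row and column sums are smaller than the diagonal bounds by a factor $O(\Lambda^{-r-1})$. Hence
$$\Big(\sum a_i\chi_{\theta_i},\sum a_i\varphi_{\theta_i}\Big)\ge c\lambda^{-k-1}|a|^2,\qquad \Big\|\sum a_i\chi_{\theta_i}\Big\|_2\le C\lambda^{-1/2}|a| .$$
The Cauchy–Schwarz inequality completes the proof. ∎

**THEOREM 4.** *Let $k=0$, or let $k\ge1$ and all $P_\theta$ be square-free. Then*
$$\rho_n\ge c\,(n\log n)^{-\alpha},\qquad n\ge2 .$$
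*For $k=0$ we also have $\operatorname{disc}(N)\ge cN^{1/2-1/(2r)}$.*

*Proof.* Take a generic point of a sheet $S$ of rank $r$. For $k=0$, the boundary $\Gamma$ coincides with $S$ near this point, and $A$ occupies one side of $S$. For $k\ge1$, the singular zeros of a square-free polynomial form a set of dimension $\le d-2$, so $g=P_\theta(x)$ is a defining function of $S$ near the point. In both cases, locally $\phi_\theta=g(\cdot,\theta)_+^k$ off $S$, and Lemma 4 applies.

For the discrepancy, apply the lemma with the roles of $x$ and $\theta$ interchanged. It gives $N$ inputs such that, for all signs, the function $\theta\mapsto\sum\epsilon_i\phi_\theta(x_i)$ has $L_2$ norm at least $cN^{1/2-1/(2r)}$ on a fixed ball. This norm is continuous in the inputs. The inequality therefore holds, with $c/2$, on an open set of $N$-tuples.

For $\rho_n$, choose $2^{cm}$ sign vectors of length $m$ that differ pairwise in at least $m/8$ places, and put
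$$f_\epsilon:=m^{-1}\sum\epsilon_i\phi_{\theta_i}\in V .$$
These functions are uniformly bounded. By Lemma 4, their mutual $L_2$ distances are at least $cm^{-\alpha}$. With $\delta=c'm^{-\alpha}$, it follows that $|f_\epsilon-f_{\epsilon'}|>4\delta$ on a set of measure at least $c\delta^2$.

Suppose that each $f_\epsilon$ is within $\delta$ of an $n$-term sum $g_\epsilon$ in $L_\infty$. With positive probability, $m^C$ random points $x_i$ meet all these sets and satisfy $|f_\epsilon(x_i)-g_\epsilon(x_i)|\le\delta$ for all $\epsilon$. The sums $g_\epsilon$ then have distinct sign vectors
$$\big(\operatorname{sign}(g_\epsilon(x_i)-j\delta)\big)_{i,\ |j|\le C/\delta}.$$

On the other hand, an $n$-term sum has $O(n)$ parameters. By (C), there are at most $m^{Cn}$ patterns of membership of the $x_i$ in its $n$ sets $A_\theta$. For each pattern, the values of the sum at the $x_i$ are polynomials of degree $\le k+1$ in the parameters. A second use of (C) bounds the total number of sign vectors by $m^{Cn}$.

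Thus $cm\le Cn\log m$. This is false for $m=[C'n\log n]$ with large $C'$, and so $\rho_n\ge\delta$ for this $m$. ∎

Theorems 2 and 4 prove (1). For threshold units, Theorems 2–4 give the following alternative.

**COROLLARY.** *Every semialgebraic family of threshold units satisfies exactly one of the following.*

(I) *Its rank is at most 1. Then $\operatorname{disc}(N)\le C(\log2N)^C$ and $\rho_n^*\le Cn^{-1}(\log2n)^C$.*

(II) *Its rank is at least 2. Then $\operatorname{disc}(N)\ge cN^{1/4}$, and $\rho_n\ge c(n\log n)^{-3/4}$ for $n\ge2$.*

Thus the exponent $3/4$, which Makovoz found for half-planes, marks a gap: no semialgebraic threshold unit has a uniform exponent strictly between $3/4$ and $1$. Theorem 4 also matches the exponents of [12, 15] whenever $r=\min(d,\dim\Theta)$. In particular, the exponents are now determined for all semialgebraic threshold families in the plane.

We do not know whether $\alpha$ is always the true exponent when $r>2k+1$. The simplest undecided case is the family of translates of a circular cone in $\mathbf R^3$. It has $r=2$, and its discrepancy exponent lies between $1/4$ and $1/3$.

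Over a finite field of odd order $q$, the analogous matrix is the indicator of $Q(x-\theta)=0$, where $Q$ is a non-degenerate ternary quadratic form. It has $N=q^3$ rows. By the evaluation of Gauss sums, most of its eigenvalues have modulus $q$, so its $\gamma_2$ norm is at least $cN^{1/3}$. This suggests that any improvement of (9) must use a property of the real numbers that finite fields lack.
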